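# ADVANCING POINT SAMPLES OF PLANE SHOCKS WITH PAIRED FINITE-VOLUME EXCHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact cell averages of a shock obey a finite-volume update whose fluxes are bounded and change only near the front. Learned solvers are also trained on vertex values, for which the assembly volumes are a modelling choice. We ask whether some mesh and some volumes make point samples obey such an update too. For moving plane shocks on quasi-uniform meshes with fixed positive volumes, the answer depends on the dimension. In two dimensions, every mesh admits at most countably many speeds in each direction. In three, every mesh admits only a meagre set of directions and speeds, although this set can have full measure. In each dimension from four on, we construct a single mesh that admits them all. The obstruction is quantitative. If the fluxes respond only within a fixed distance of the front, exact transport on a patch of radius $N$ requires mean-square flux of order $N$ in two dimensions and $\log N$ in three, averaged over any open set of shocks. The Cartesian grid attains these orders. In these two dimensions, paired networks with bounded fluxes and bounded receptive fields therefore have a positive one-step error floor on large patches, whatever the volumes and boundary conditions. The floor persists for Euler contact waves that a local nodal predictor advances exactly.

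## 1 INTRODUCTION

A conservative neural solver predicts one exchange per face and applies it with opposite signs to the two neighboring cells (Horie & Mitsume, 2024). The Finite-Volume Graph Neural Operator, FV-GNO, obtains this exchange by passing learned interface states through a numerical flux (Anonymous, 2026). For cell averages, the integral balance guarantees that suitable exchanges exist: they are the time integrals of the physical flux.

Vertex values come with no such guarantee. In the FV-GNO study of Euler flow observed at vertices, forcing the exchanges to be paired raises the reported error from 0.130 to 0.647, and the final Euler model gives up pairing. The accompanying theorem shows that incompatible volumes create an error floor on a closed domain. It leaves open whether better volumes would remove the floor. It also does not apply to open boundaries, where unrestricted fluxes can export any imbalance.

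We therefore ask: **is there any mesh, with any volumes, on which point samples of shocks obey a paired update?** A moving front passes vertices irregularly, so some parts of it gain too much content and others too little. A paired update must move the difference along the front. Whether bounded exchanges suffice depends on the dimension of the front (Table 1).

Table 1: Exact paired transport of sampled plane shocks on quasi-uniform meshes. The last column is the least mean-square exchange per unit front area, for a fixed and sufficiently large layer width.

| Dimension | Shocks that admit bounded exchanges | Cost on a patch of radius $N$ |
|---|---|---|
| $d=2$ | On every mesh, countably many speeds per direction at most | $\asymp N$ |
| $d=3$ | On every mesh, a meagre set | $\asymp\log N$ |
| $d\ge4$ | On a suitable mesh, all | $\asymp 1$ |

This paper makes three contributions:

- **A dimension threshold for exact pairing.** A quasi-uniform mesh that carries all sampled plane shocks, using bounded exchanges that respond only near the front, exists if and only if $d\ge4$.
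- **The optimal cost of pairing.** We prove a trade-off between exchange size and one-step error for every such mesh and every choice of volumes. For fixed layer width, the Cartesian grid attains it up to constants.
- **An error floor that calibrated volumes cannot remove.** For $d=2,3$, bounded local paired decoders have positive error on sufficiently large patches, including those with open boundaries. Unbalanced directed coefficients remove this obstruction.

## 2 Related Work

**Conservation in learned solvers.** The closest result is Theorem A.4 of Anonymous (2026), which computes the distance from a target to the hyperplane defined by one global invariant. Wang et al. (2026) recover fluxes for a globally conservative operator by cumulative sums, and note that these need not be local. Nasser & Adcroft (2026) observe that cell averages do not determine the exact flux. Our obstruction is of a different kind: it remains when the decoder knows the shock exactly and no global invariant is imposed.

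**Conservative schemes for point values.** Shu & Osher (1989) give a high-order flux form for point values on uniform grids, and Merriman (2003) shows how strongly that construction restricts the grid. Abgrall et al. (2025) discuss local conservation for several kinds of unknowns. We study exact representability of moving fronts, without fixing a flux construction.

**Irregularities of distribution.** For rotations of the circle, Kesten (1966) characterizes the intervals of bounded discrepancy. For an arbitrary sequence, Schmidt (1974) proves that such intervals have countably many lengths. Our planar theorem is a weighted analogue of the latter. Haynes, Kelly & Weiss (2014, Theorem 1.2) show that nets cut from a lattice by suitable slabs are bounded displacements of a lattice for almost every slope, and can fail to be so for a residual set of slopes. Proposition 4.2 is a version of their positive result, and we do not claim it as new. Our negative results hold for arbitrary weighted meshes, and our construction has no exceptional slopes.

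**Methods used here.** The lower bounds use the Fourier method of Beck (1987) and the positivity argument of Cassels and Montgomery (Montgomery, 1994). Dyadic flows come from the work of Laczkovich (1992) and Marks & Unger (2017). The exponent $(d-1)/2$ for half-space discrepancy is classical at a single scale (Matoušek, 1995), whereas we need it at all scales and locations simultaneously. The three growth rates in Table 1 are familiar from random matching in dimension $d-1$ (Ajtai et al., 1984). Here they cannot be improved by designing the mesh.

## 3 SETTING

### 3.1 MESHES AND POINT OBSERVATIONS

Let $d\ge2$, and measure length in mesh widths. A *mesh* is a simple graph with vertices $x_i\in\mathbb R^d$ and fixed volumes $V_i$. Throughout, it is *quasi-uniform*: for some $L\ge1$,

- every edge has length at most $L$;
- every unit ball contains at most $L$ vertices, and every ball of radius $L$ contains at least one;
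- $1/L\le V_i\le L$.

The volumes need not come from a dual mesh and may have been learned. A *cubic mesh* has one vertex in each cell $K_z=z+[0,1)^d$, $z\in\mathbb Z^d$, with unit volumes and one edge per face. The *Cartesian grid* is the cubic mesh whose vertices are the cell centers.

Consider a plane wave solution of $\partial_tU+\nabla\cdot F(U)=0$,

$$U(x,t)=U^++(U^--U^+)\,\varphi(n\cdot x-b-\sigma t).$$

Here $n$ is a unit normal, $b$ is the offset, and $s=\sigma\Delta t>0$ is the distance travelled between observations. After dividing a channel by its nonzero jump, the target increment is

$$m_i^b=\varphi(n\cdot x_i-b-s)-\varphi(n\cdot x_i-b).\tag{1}$$

We write $\varphi(y)=p((y,\infty))$ for one of two probability measures $p$.

- The **sharp profile** has $p=\delta_0$, so $m_i^b=\mathbf 1\{b\le n\cdot x_i<b+s\}$. By rotational and Galilean invariance, every $(n,s)$ occurs for an entropy shock of the Euler equations.
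- The **resolved profile** has density proportional to $e^{-v}$ on $[0,3L]$. It occurs as the density of an Euler contact wave with constant pressure and velocity $\sigma n$.

Neither Fourier transform $\widehat p$ has a real zero. In the second case, $\widehat p(\kappa)$ is a multiple of $(1-e^{-3L(1+i\kappa)})/(1+i\kappa)$.

### 3.2 PAIRED EXCHANGES

An *exchange* is an edge function with $q_{ij}=-q_{ji}$. It includes the time step and face measure. The paired update is

$$V_i\widehat m_i=-(\operatorname{div}q)_i,\qquad(\operatorname{div}q)_i=\sum_{j\sim i}q_{ij}.\tag{2}$$

Let $x_{ij}$ be the midpoint of an edge. For fixed $(n,s)$, a family $(q^b)_{b\in\mathbb R}$ is **$R$-confined** if each function $b\mapsto q^b_{ij}$ is constant on each of the half-lines

$$b<n\cdot x_{ij}-R,\qquad b>n\cdot x_{ij}+R.$$

Thus an edge far from the front knows only which side it is on.

A decoder that reads states within distance $r$ of the edge midpoint produces an $(r+3L)$-confined family. This holds for any width and any flux adapter, even if the decoder is also given the entire mesh and $(n,s,U^\pm)$. No continuity or consistency is required.

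We call $(n,s)$ **pairable** if, for the sharp profile and some finite $R$, there is an $R$-confined family with

$$\sup_{b,\,ij}|q^b_{ij}|<\infty,\qquad\widehat m^b=m^b\quad\text{for every }b.$$

The bounds may depend on $(n,s)$. One step replaces $b$ by $b+s$, so a pairable shock has an exact rollout for all time. If point samples were replaced by cell averages, every plane shock would be pairable.

### 3.3 EXCHANGE SIZE AND PREDICTION ERROR

For a measurable family, define

$$\mathcal A_N(n,s)=N^{-d}\int_{\mathbb R}\sum_{\substack{|x_{ij}|\le N\\|n\cdot x_{ij}-b|\le R+1}}|q^b_{ij}|^2\,db,\qquad
\mathcal E_N(n,s)=N^{-d}\int_{\mathbb R}\sum_{\substack{|x_i|\le N\\|n\cdot x_i-b|\le3R}}|\widehat m_i^b-m_i^b|^2\,db.\tag{3}$$

Offsets range over a length of order $N$, and the front has area of order $N^{d-1}$. These quantities are therefore the squared exchange and squared error per unit front area. We write $\mathcal A_N(O)$ and $\mathcal E_N(O)$ for their averages over an open set $O$ of pairs $(n,s)$.

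## 4 Theoretical Analysis

We first determine when exact pairing is possible, and then what it costs. All proofs are in Appendix A.

**Exact pairing has a dimension threshold.**

**Theorem 4.1** (Pairable plane shocks)**.**

*(a) If $d=2$, then on every quasi-uniform mesh and for every $n$, at most countably many $s$ make $(n,s)$ pairable.*

*(b) If $d=3$, then on every quasi-uniform mesh the pairable set is meagre in $S^2\times(0,\infty)$. In particular, it contains no nonempty open set.*

*(c) If $d\ge4$, there is a cubic mesh on which every $(n,s)$ is pairable. The exchange can be taken to be the time-integrated physical flux, divided by the jump, plus a correction. The correction is bounded by $C_d$ and supported within distance $C_d$ of the initial and final fronts.*

"Countable" cannot be replaced by "finite" in (a). On the Cartesian grid, if $s=n\cdot z$ for some $z\in\mathbb Z^d$, the exact update is a lattice shift. It is paired by moving each value along a translate of one fixed path. Similarly, "meagre" cannot be replaced by "null" in (b).

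**Proposition 4.2** (After Haynes, Kelly and Weiss)**.** *On the Cartesian grid with $d\ge3$, almost every $n$ has the property that $(n,s)$ is pairable for all $s>0$.*

**No mesh improves on the Cartesian cost.** Set

$$g_2(\ell)=\ell,\qquad g_3(\ell)=\log\ell,\qquad g_d(\ell)=1\quad(d\ge4).$$

**Theorem 4.3** (Exchange–error trade-off)**.** *Let $O\subset S^{d-1}\times(0,L)$ be nonempty and open. Let $R\ge3L$, $N\ge8L$ and $2\le\ell\le N$. On every mesh with constant $L$, for either profile, all measurable $R$-confined families satisfy*

$$\mathcal A_N(O)+\ell^2\mathcal E_N(O)\ \ge\ \frac{c\,g_d(\ell)}R.\tag{4}$$

*On the Cartesian grid, for the sharp profile and $R\ge C$, there are $R$-confined families with*

$$\mathcal A_N(O)+\ell^2\mathcal E_N(O)\le C\big(R+g_d(\ell)\big),\tag{5}$$

*and exact ones with $\mathcal A_N(O)\le C(R+g_d(N))$. The positive constants $c,C$ depend only on $d,L,O$.*

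Taking $\ell=N$ gives the last column of Table 1. The proof of (4) uses only the mesh inside the ball of radius $N$. It therefore applies to any quasi-uniform interior patch of a finite mesh, under any boundary conditions.

## 5 Consequences for Learned Solvers

### 5.1 Can better volumes remove the error floor?

**Corollary 5.1** (A floor for all volumes)**.** *Under the assumptions for (4), suppose also that $|q^b_{ij}|\le B$, where $B\ge1$. Then*

$$\mathcal E_N(O)\ge\begin{cases}c\,B^{-2}R^{-3},&d=2,\quad N\ge CB^2R^2,\\ \exp(-CB^2R^2),&d=3,\quad N\ge\exp(CB^2R^2).\end{cases}\tag{6}$$

*For the resolved Euler contact waves, a direct nodal predictor that reads states within distance $4L$ has zero error.*

The exchange bound holds whenever face measures are bounded and the decoded interface states stay in a compact set on which the numerical flux is continuous. The floor does not decrease with the patch size. The last assertion shows that it is caused by pairing, since the local observations determine the target.

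Conversely, bounded exchanges can be realized by bounded interface states. Take $F(u)=\frac12u^2(1,\dots,1)$ on a cubic mesh. The local Lax–Friedrichs flux of the pair $(v,-v)$ is $v^2/2+v|v|$, which is a homeomorphism of $\mathbb R$. For this equation, Theorem 4.1(c) thus yields bounded effective interface states.

### 5.2 What does directed calibration change?

The Euler version of FV-GNO lets the two ends of an edge weight an exchange differently. Already for fixed weights, this replaces (2) by

$$V_i\widehat m_i=-\sum_{j\sim i}\gamma_{ij}q_{ij},\qquad1/L\le\gamma_{ij}\le L.\tag{7}$$

The *gain* of an oriented cycle is the product of $\gamma_{ji}/\gamma_{ij}$ over its edges $i\to j$. A standard device from generalized network flows gives the following statement.

**Proposition 5.2** (Unbalanced cycles remove the obstruction)**.** *Suppose every vertex lies on a simple cycle of at most $L$ edges whose gain differs from $1$ by at least $\varepsilon>0$. For either profile and all $(n,s)$ with $s<L$, update (7) is exact for a $C$-confined family bounded by $C/\varepsilon$, where $C=C(d,L)$.*

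### 5.3 Scope

The results concern plane fronts and volumes that do not depend on the state. The positive results construct exchanges from knowledge of the shock. They do not assert that a finite network computes those exchanges from the samples. The dependence on $R$ in (4)–(6) is not claimed to be optimal. We have not evaluated the constants, and we do not claim that (6) accounts for the size of the gap measured in the FV-GNO experiments.

## 6 Conclusion

In two and three dimensions, no quasi-uniform mesh and no fixed volumes allow bounded, confined, paired exchanges to advance the point samples of all plane shocks. From dimension four on, a suitable placement of the observation points does. In the physical dimensions, calibrating volumes cannot improve the order of the mean-square cost beyond that of the Cartesian grid. Observing cell averages removes the obstruction, and so does giving up pairing through unbalanced directed coefficients.

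### AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no new experiments.

# A THEORY: LEMMAS AND PROOFS

Appendices A.1–A.3 prove the lower bounds. Appendices A.4–A.6 construct exchanges, and Appendix A.7 proves the statements of Section 5. Constants may change from line to line. Unless indicated otherwise, they depend only on $d$, $L$ and, where it appears, $O$.

## A.1 THE SPECTRUM OF A MESH

**Lemma A.1** (Large-sieve bound)**.** *Let $(y_a)$ be a finite family in $\mathbb R^r$ with at most $\Lambda$ members in any unit ball. For every unit ball $\mathcal B$ and all scalar or vector coefficients $c_a$,*

$$\int_{\mathcal B}\Big|\sum_ac_ae^{-ik\cdot y_a}\Big|^2dk\le C_r\Lambda\sum_a|c_a|^2.$$

*Proof.* Absorb the center of $\mathcal B$ into the phases of the coefficients, and bound its indicator by $e^{1-|k|^2}$. Expanding the square gives at most $C_r\sum_{a,a'}|c_a||c_{a'}|e^{-|y_a-y_{a'}|^2/4}$. Now use $2|c_a||c_{a'}|\le|c_a|^2+|c_{a'}|^2$ and $\sum_{a'}e^{-|y_a-y_{a'}|^2/4}\le C_r\Lambda$. □

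For $N\ge8L$, fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $|x|\le N/4$, vanishes on $|x|\ge N/2$, and satisfies $|\nabla\chi|\le C/N$. Define

$$Z_N(k)=\sum_iV_i\chi(x_i)e^{-ik\cdot x_i},\qquad dS_N=N^{-d}|Z_N(k)|^2\,dk.$$

Given $n$, write $k=\kappa n+\eta$ with $\eta\perp n$. Let $T_n(X,a)$ be the tube $\{|\kappa|\le X,\ |\eta|\le a\}$.

**Lemma A.2** (Every long tube carries spectral mass)**.** *Every unit ball has $S_N$-measure at most $C$. For every $n$ and all $X,a>0$,*

$$S_N(T_n(X,a))\ge cXa^{d-1}.\tag{8}$$

*Proof.* The first claim follows from Lemma A.1, because $\sum_iV_i^2\chi(x_i)^2\asymp N^d$.

For the second, put $T=T_n(X,a)$ and $w=|T/2|^{-1}\mathbf 1_{T/2}*\mathbf 1_{T/2}$. Since $T$ is convex and symmetric, $w\le\mathbf 1_T$, $\widehat w\ge0$ and $\widehat w(0)=|T/2|$. The volumes are positive, so off-diagonal terms can be dropped:

$$\int_T|Z_N|^2\ge\sum_{i,j}V_iV_j\chi(x_i)\chi(x_j)\widehat w(x_i-x_j)\ge|T/2|\sum_iV_i^2\chi(x_i)^2.$$

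Dividing by $N^d$ proves (8). □

## A.2 BALANCE ALONG THE FRONT

Define

$$W_{N,\ell}(n,s)=\int_{|\kappa|>1,\ |\eta|<1}\frac{|\widehat p(\kappa)|^2\,|1-e^{i\kappa s}|^2}{\kappa^2\,(|\eta|^2+\ell^{-2})}\,dS_N(k).\tag{9}$$

This quantity does not depend on the exchanges.

**Lemma A.3** (Exchanges control the spectrum)**.** *Let $s<L$, $R\ge3L$, $N\ge8L$ and $2\le\ell\le N$. Every measurable $R$-confined family satisfies*

$$W_{N,\ell}(n,s)\le CR\big(\mathcal A_N(n,s)+\ell^2\mathcal E_N(n,s)\big).\tag{10}$$

*If an exact $R$-confined family is bounded by $B$, then $W_{N,\ell}(n,s)\le CB^2R^2$, with no measurability assumption.*

*Proof.* **1. Compare two offsets.** For $t\in[0,1]$, put

$$\Psi=q^{b+t}-q^b,\qquad\delta=(\widehat m^{b+t}-m^{b+t})-(\widehat m^b-m^b).$$

By (2),

$$V_i(m_i^{b+t}-m_i^b)=-(\operatorname{div}\Psi)_i-V_i\delta_i.\tag{11}$$

By confinement, $\Psi_{ij}\ne0$ only if $n\cdot x_{ij}$ is within $R+1$ of both $b$ and $b+t$. The left side of (11) vanishes unless $0\le n\cdot x_i-b\le4L+1$. Hence $\delta_i\ne0$ only if $n\cdot x_i$ is within $3R$ of both offsets.

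Let $\|\Psi\|$ and $\|\delta\|$ be the $\ell^2$ norms over $|x_{ij}|\le N$ and $|x_i|\le N$. The support statements give, for every $t$,

$$\int\|\Psi\|^2db\le4N^d\mathcal A_N(n,s),\qquad\int\|\delta\|^2db\le4N^d\mathcal E_N(n,s).\tag{12}$$

**2. Test with a tangential wave.** For $\eta\perp n$, let $f(x)=\chi(x)e^{-i\eta\cdot x}$. Pairing and (11) give

$$\nu_{b,t}(\eta):=\sum_iV_i(m_i^{b+t}-m_i^b)f(x_i)=-\sum_{\{i,j\}}\Psi_{ij}\big(f(x_i)-f(x_j)\big)-\sum_iV_i\delta_if(x_i).$$

With $y=x_j+\tau(x_i-x_j)$,

$$f(x_i)-f(x_j)=\int_0^1(x_i-x_j)\cdot\big(\nabla\chi(y)-i\eta\chi(y)\big)e^{-i\eta\cdot y}\,d\tau.$$

Consequently

$$\nu_{b,t}(\eta)=\int_0^1\big(\eta\cdot G_\tau(\eta)+G'_\tau(\eta)\big)\,d\tau+G''(\eta),$$

where $G_\tau,G'_\tau,G''$ are exponential sums. Their coefficients have $\ell^2$ norms at most $C\|\Psi\|$, $C\|\Psi\|/N$ and $C\|\delta\|$, respectively.

The points in each sum lie within $3R$ of a plane normal to $n$, with one point per contributing edge or vertex. Their projections to $n^\perp$ therefore number at most $CR$ in any unit ball. Lemma A.1 and $\ell\le N$ give

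$$\int_{|\eta|<1}\frac{|\nu_{b,t}(\eta)|^2}{|\eta|^2+\ell^{-2}}\,d\eta\le CR\big(\|\Psi\|^2+\ell^2\|\delta\|^2\big).\tag{13}$$

**3. Integrate over offsets.** By (1), $m_i^{b+t}-m_i^b$ is a function of $n\cdot x_i-b$, namely $p*(\mathbf 1_{[t,t+s)}-\mathbf 1_{[0,s)})$. Plancherel's theorem in $b$ gives

$$\int|\nu_{b,t}(\eta)|^2db=\frac1{2\pi}\int\frac{|\widehat p(\kappa)|^2|1-e^{i\kappa t}|^2|1-e^{i\kappa s}|^2}{\kappa^2}\,|Z_N(\kappa n+\eta)|^2\,d\kappa.$$

For $|\kappa|\ge1$,

$$\int_0^1|1-e^{i\kappa t}|^2dt=2\Big(1-\frac{\sin\kappa}{\kappa}\Big)\ge2(1-\sin1).$$

Integrating (13) over $b$ and $t$, and using (12), proves (10).

For an exact bounded family, $\delta=0$. Before integrating (13), bound $\|\Psi\|^2$ by $4B^2$ times the number of edges with $|x_{ij}|\le N$ and $|n\cdot x_{ij}-b|\le R+1$. This count has integral at most $CRN^d$, which proves the last claim. □

## A.3 LOWER BOUNDS ON EVERY MESH

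**Lemma A.4** (Averaging over shocks)**.** *For every nonempty open $O\subset S^{d-1}\times(0,L)$, every $N\ge8L$ and every $\ell\ge2$, the average of $W_{N,\ell}$ over $O$ is at least $c\,g_d(\ell)$.*

*Proof.* The set $O$ contains the product of an interval $I$ and a spherical cap, with center $n_0$ and angular radius $\vartheta$. Choose $X_0\ge2$ with $2\arcsin(1/X_0)<\vartheta$.

Lemma A.2 gives $S_N(T_{n_0}(X_0,1))\le CX_0$ and $S_N(T_{n_0}(X,1))\ge cX$. Hence there is $X=X(d,L,O)$ for which

$$T^*=T_{n_0}(X,1)\setminus T_{n_0}(X_0,1)$$

satisfies $S_N(T^*)\ge1$.

Fix $k\in T^*$. Consider the normals $n$ at angle less than $\arcsin(1/|k|)$ from $\operatorname{sign}(k\cdot n_0)k$. They all lie in the cap, and for them $|\eta|<1<|\kappa|\le X+1$. On the compact range $1\le|\kappa|\le X+1$, the continuous positive function

$$\kappa^{-2}|\widehat p(\kappa)|^2\int_I|1-e^{i\kappa s}|^2ds$$

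is bounded below.

Orthogonal projection to $k^\perp$ maps these normals onto a ball of radius $1/|k|$ without increasing area. Moreover, $|\eta|$ is $|k|$ times the length of the projected normal. Thus

$$\int\frac{dn}{|\eta|^2+\ell^{-2}}\ge|k|^{1-d}\int_{\{y\in\mathbb R^{d-1}:\,|y|<1\}}\frac{dy}{|y|^2+\ell^{-2}}\ge c\,g_d(\ell).$$

Integrate over $k\in T^*$ and apply Tonelli's theorem. □

Lemmas A.3 and A.4 prove (4).

**Proof of Theorem 4.1(b).** For an integer $M\ge L$, let $P_M$ consist of the $(n,s)$ with $s<M$ that admit an exact $3M$-confined family bounded by $M$. The pairable set is $\bigcup_MP_M$.

The mesh is also quasi-uniform with constant $M$. Lemma A.3 therefore gives $W_{N,N}\le C_M$ on $P_M$ for all $N\ge8M$. For each $k$, the integrand in (9), including the indicator of its domain, is lower semicontinuous in $(n,s)$. By Fatou's lemma, so is $W_{N,N}$. The bound thus extends to the closure of $P_M$.

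If this closure contained a nonempty open set, Lemma A.4 would give $c\log N\le C_M$ for all large $N$. Hence every $P_M$ is nowhere dense. □

**Proof of Theorem 4.1(a).** Fix $n$, and identify $\eta$ with a real coordinate. By Lemma A.2, a subsequence of the measures $S_N$ converges vaguely, as $N\to\infty$, to a locally finite measure $S$. The tubes are compact, so (8) also holds for $S$.

Suppose $(n,s)$ is pairable. After enlarging $L$ and $R$ if necessary, Lemma A.3 bounds $W_{N,\ell}(n,s)$ uniformly in $N$ and $\ell$. The integrand in (9) is nonnegative and lower semicontinuous in $k$, so the bound passes to $S$ for each fixed $\ell$. Monotone convergence as $\ell\to\infty$ gives

$$\int_{|\kappa|>1,\ |\eta|<1}\frac{|1-e^{i\kappa s}|^2}{\kappa^2\eta^2}\,dS<\infty.\tag{14}$$

At $\eta=0$, the integrand is understood to be infinite unless its numerator vanishes.

First suppose that $S$ charges $\{|\kappa|>1,\ \eta=0\}$. Fix $\kappa_0$ in the support of this part of $S$, so that $|\kappa_0|\ge1$. By (14) and continuity, $e^{i\kappa_0s}=1$ for every pairable $s$. This leaves countably many values.

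Otherwise, put $\Omega=\{|\kappa|>1,\ 0<|\eta|<1\}$. For each pairable $s$, the function

$$f_s=\frac{1-e^{i\kappa s}}{\kappa\eta}$$

belongs to the separable space $L^2(\Omega,S)$. Choose $A\ge1$ with $cA\ge S(T_n(1,1))+1$, where $c$ is the constant in (8).

Let $s,s'$ be pairable with $0<\epsilon=|s-s'|<1/A$. By (8), the set $T_n(1/\epsilon,A\epsilon)\cap\Omega$ has measure at least $1$. On this set,

$$|f_s-f_{s'}|=\frac{|1-e^{i\kappa\epsilon}|}{|\kappa\eta|}\ge\frac{|\kappa|\epsilon/2}{|\kappa|A\epsilon}=\frac1{2A}.$$

The pairable values in any interval shorter than $1/A$ therefore index a uniformly separated subset of $L^2(\Omega,S)$. Such a subset is countable. □

## A.4 FROM DISCREPANCY TO EXCHANGES

Consider a cubic mesh with vertices $x_z\in K_z$, and the sharp profile. Put $D=d-1$, $H_b=\{n\cdot x<b\}$, and

$$e_z^b=\mathbf 1_{H_b}(x_z)-|K_z\cap H_b|.$$

The cell averages of $\mathbf 1_{H_b}$ are advanced exactly by

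$$\overline q^{\,b}_{zz'}=n\cdot(z'-z)\int_0^s|f_{zz'}\cap H_{b+v}|\,dv,$$

where $f_{zz'}$ is the common face. This is the integral balance for advection with velocity $\sigma n$. The family is bounded by $s$ and is $(s+C_d)$-confined. For a shock of a given system, the normalized time-integrated physical flux is also bounded and confined, has the same divergence, and may be used instead. In either case,

$$m^b=-\operatorname{div}\overline q^{\,b}+e^{b+s}-e^b.\tag{15}$$

After permuting and reflecting coordinates, assume $n_d=\max_j|n_j|$. Then

$$H_b=\{x_d<\beta-\alpha\cdot x'\},\qquad\alpha\in[-1,1]^D,\quad\beta=b/n_d.$$

Define the column sums $a(y)=\sum_je^b_{(y,j)}$ for $y\in\mathbb Z^D$. Each has at most $C_d$ nonzero terms.

**Lemma A.5** (Lifting to the front)**.** *Suppose $a=\operatorname{div}w+a'$ on $\mathbb Z^D$. Then $e^b=\operatorname{div}\psi^b+\widetilde a^{\,b}$ on $\mathbb Z^d$, where $\widetilde a^{\,b}$ places $a'(y)$ in one cell of column $y$. Both $\psi^b$ and $\widetilde a^{\,b}$ are supported within $C_d$ of $\partial H_b$. On each edge, $|\psi^b|\le C_d(1+\sum|w|)$, where the sum runs over the edges of $\mathbb Z^D$ incident to the columns containing its endpoints.*

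*Proof.* Let $\zeta(y)=\beta-\alpha\cdot(y+\frac12\mathbf 1)$ be the height of the plane over the center of column $y$. Call $(y,\lfloor\zeta(y)\rfloor)$ the base cell.

A vertical exchange bounded by $C_d$ collects the values $e^b_{(y,j)}$ in the base cell. The base cells of adjacent columns differ in height by at most one, so a path of at most two edges within those columns joins them. Send $w_{yy'}$ along this path. The sum of these exchanges has the stated properties. □

By (15), the family

$$q^b=\overline q^{\,b}+\psi^b-\psi^{b+s}\quad\text{satisfies}\quad\widehat m^b-m^b=\widetilde a^{\,b}-\widetilde a^{\,b+s},\tag{16}$$

and it is $(s+C_d)$-confined.

A *dyadic cube* of side $2^j$ is a product of integer intervals $[2^jr,2^j(r+1))$. Let $\Pi_j$ average over these cubes in $\mathbb Z^D$.

**Lemma A.6** (Dyadic exchanges)**.** *For each $j\ge0$ there is an exchange $w^{(j)}$ with $\operatorname{div}w^{(j)}=(\Pi_j-\Pi_{j+1})a$. Each of its values is a fixed finite linear combination of values of $(\Pi_j-\Pi_{j+1})a$, with coefficients of total absolute value at most $2^{j+2}$.*

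*Proof.* On each dyadic cube of side $2^{j+1}$, the function $f=(\Pi_j-\Pi_{j+1})a$ has sum zero. Let $f_r$ be its average over the first $r$ coordinates of that cube, so that $f_0=f$ and $f_D=0$. The difference $f_{r-1}-f_r$ sums to zero on each line in direction $r$. Its partial sums along those lines define the exchange on the edges in direction $r$. □

Suppose that, for some $\epsilon>0$, all offsets $b$ and all dyadic cubes $Y\subset\mathbb Z^D$ of side $h$ satisfy

$$\Big|\sum_{y\in Y}a(y)\Big|\le C_*h^{D-1-\epsilon}.\tag{17}$$

Then $\|\Pi_ja\|_\infty\le C_*2^{-j(1+\epsilon)}$. The series $w=\sum_jw^{(j)}$ converges uniformly, with a bound depending only on $C_*$ and $\epsilon$, and $\operatorname{div}w=a$. Lemma A.5 with $a'=0$, together with (16), shows that $(n,s)$ is pairable for every $s$.

## A.5 ONE MESH FOR ALL SHOCKS

**Lemma A.7** (Half-space discrepancy at all scales)**.** *For every $d\ge2$ there are points $x_z\in K_z$ such that every open half-space $H$ and every dyadic cube $Q\subset\mathbb Z^d$ of side $h$ satisfy*

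$$\Big|\sum_{z\in Q}\big(\mathbf 1_H(x_z)-|K_z\cap H|\big)\Big|\le C_d\,h^{(d-1)/2+1/4}.\tag{18}$$

Independent random points do not suffice, because an infinite grid then contains arbitrarily large exceptional cubes. We instead randomize successively larger blocks, in a way that preserves every estimate already obtained.

We use two standard facts (Mohri et al., 2018, Chapter 3). Half-spaces cut at most $(M+1)^{d+1}$ subsets from $M$ points in $\mathbb R^d$. For a finite set $\mathcal V$ of vectors of norm at most $r$, and independent uniform signs $\varepsilon_P$,

$$\mathbb E\max_{v\in\mathcal V}\Big|\sum_P\varepsilon_Pv_P\Big|\le r\sqrt{2\log(2|\mathcal V|)}.\tag{19}$$

*Proof.* **1. A shift-invariant estimate.** Let $h_k=2^{2^k}$. A *pattern of level $k$* assigns $\xi_z\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ to each integer point $z\in[0,h_k)^d$. For $\theta\in\mathbb T^d$, put

$$x_z(\theta)=z+\{\xi_z+\theta\},$$

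with fractional parts taken coordinatewise. Let $\Delta(Q,H,\theta)$ be the sum in (18) for these points. Define the *size* of the pattern as

$$\sup_{Q,H,\theta}h^{-(d-1)/2}|\Delta(Q,H,\theta)|,$$

where $Q$ ranges over dyadic subcubes and $h$ is its side. Adding a constant to every $\xi_z$ does not change the size. Every pattern of level zero has size at most $\Gamma_0=2^d$.

**2. The next level.** Take a level-$k$ pattern of size at most $\Gamma_k$. Tile $[0,h_{k+1})^d$ by blocks $P$ of side $h_k$. On each block, place a copy of the pattern plus an independent uniform constant $\theta_P\in\mathbb T^d$.

A dyadic cube of side at most $h_k$ lies in one block, and keeps its previous bound for every outcome. For a cube of side $h>h_k$, write

$$\Delta(Q,H,\theta)=\sum_{P\subset Q}\Delta_P(H,\theta+\theta_P),$$

where $\Delta_P$ is the discrepancy of the unshifted copy on $P$.

The terms are independent. They have mean zero, because each point is uniform in its cell. Each is bounded by $\Gamma_kh_k^{(d-1)/2}$, and vanishes unless $\partial H$ meets the closure of its block. At most $C_d(h/h_k)^{d-1}$ blocks of $Q$ meet $\partial H$.

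**3. Uniformity over half-spaces and shifts.** Let $\theta'_P$ be independent copies of the $\theta_P$. By Jensen's inequality and symmetry, the expected normalized supremum over cubes with $h>h_k$ is at most

$$\mathbb E\sup_{Q,H,\theta}\Big|\sum_{P\subset Q}\varepsilon_P\,h^{-(d-1)/2}\big(\Delta_P(H,\theta+\theta_P)-\Delta_P(H,\theta+\theta'_P)\big)\Big|.$$

Condition on all $\theta_P$ and $\theta'_P$. By Step 2, every coefficient vector has Euclidean norm at most $C_d\Gamma_k$. The volume terms cancel in each difference. A vector is therefore determined by $Q$ and by which of the $M=2h_{k+1}^d$ points of the two configurations lie in $H$.

Cut $[0,1)^d$ at each coordinate value of $\theta$ where one of these points wraps around its cell. This gives at most $(M+1)^d$ boxes. Within a box, varying $\theta$ translates all the points together, so half-spaces select at most $(M+1)^{d+1}$ subsets. There are at most $M$ cubes $Q$. Hence there are at most $(M+1)^{2d+2}$ coefficient vectors.

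By (19), the expectation is at most $C_d\Gamma_k\sqrt{\log h_{k+1}}$. Some outcome therefore has size at most

$$\Gamma_{k+1}=C_d2^{k/2}\Gamma_k,$$

where we take $C_d\ge1$.

**4. The infinite mesh.** Subtract the shift of the corner block from the whole new pattern. Its size is unchanged, and it now extends the old pattern. The patterns thus define one configuration on the positive orthant.

By induction, each dyadic block of side $h_k$ carries a copy of the level-$k$ pattern plus a constant. A dyadic cube with $h_k<h\le h_{k+1}$ therefore has discrepancy at most $\Gamma_{k+1}h^{(d-1)/2}$. Moreover,

$$\Gamma_{k+1}\le2^{C_d(k+1)^2}\le C'_dh_k^{1/4}.$$

Cubes of side at most $2$ satisfy (18) trivially.

Finally, choose one $\theta$ for which every point is interior to its cell. This excludes only a null set. Reflect the configuration into the other orthants. Every dyadic cube lies in one orthant, and reflections preserve the classes of dyadic cubes and half-spaces. □

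**Proof of Theorem 4.1(c).** Use the points of Lemma A.7. Over a dyadic cube $Y\subset\mathbb Z^D$ of side $h$, the plane varies in height by at most $Dh$. It therefore meets at most $C_d$ dyadic $d$-cubes of side $h$ over $Y$, and the others contribute zero. Thus

$$\Big|\sum_{y\in Y}a(y)\Big|\le C_dh^{D/2+1/4}.$$

For $D\ge3$ we have $D/2+1/4\le D-1-1/4$. Condition (17) holds with $\epsilon=1/4$, uniformly in $n$ and $b$. The correction $\psi^b-\psi^{b+s}$ in (16) has the stated bound and support. □

## A.6 THE CARTESIAN GRID

For cell-centered points, counting the centers below the plane in one column gives

$$a(y)=\operatorname{saw}(\zeta(y)),\qquad\operatorname{saw}(\zeta)=\lceil\zeta-\tfrac12\rceil-\zeta.\tag{20}$$

The sawtooth is $1$-periodic and has bounded variation, mean zero and variance $1/12$.

**Proof of Proposition 4.2.** We use the Koksma and Erdős–Turán inequalities (Kuipers & Niederreiter, 1974, Chapter 2). For any finite family of reals $(\zeta_y)_{y\in Y}$ and any integer $M\ge1$, they give

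$$\Big|\sum_y\operatorname{saw}(\zeta_y)\Big|\le C\Big(\frac{|Y|}M+\sum_{r=1}^M\frac1r\Big|\sum_ye^{2\pi ir\zeta_y}\Big|\Big).$$

Take $Y$ to be a cube of side $h$ and $\zeta_y=\zeta(y)$. The inner sum is a product of geometric sums. It is bounded by $u_r=\prod_{j\le D}\operatorname{dist}(r\alpha_j,\mathbb Z)^{-1}$, independently of $\beta$ and the position of $Y$.

Choose $0<\lambda<1$ with $D(2-2\lambda)/\lambda\le1/2$. The integral of $u_r^\lambda$ over $\alpha\in[-1,1]^D$ is finite and independent of $r$. Hence $\sum_rr^{\lambda-2}u_r^\lambda<\infty$ for almost every $\alpha$. For such $\alpha$,

$$\sum_{r\le M}\frac{u_r}r\le\Big(\sum_{r\le M}r^{-\lambda}u_r^\lambda\Big)^{1/\lambda}\le C_\alpha M^{(2-2\lambda)/\lambda}.$$

Taking $M=h^D$ gives $|\sum_Ya|\le C_\alpha h^{1/2}$. Since $D\ge2$, this implies (17) with $\epsilon=1/2$. □

**Proof of the upper bounds in Theorem 4.3.** First let $\alpha$ be uniform on $[-1,1]^D$, and let $\beta$ be independent and uniform modulo one. For $y\ne y'$, the pair $(\zeta(y),\zeta(y'))$ is uniform modulo $\mathbb Z^2$. Indeed, the difference $\alpha\cdot(y-y')$ is uniform, and $\zeta(y)$ is uniform given $\alpha$. By (20), the $a(y)$ are centered and uncorrelated, so

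$$\mathbb E|\Pi_ja(y)|^2=2^{-jD}/12.$$

Choose $J$ with $\ell\le2^J<2\ell$. Apply Lemma A.5 with

$$w=\sum_{j<J}w^{(j)},\qquad a'=\Pi_Ja.$$

The operators $\Pi_j-\Pi_{j+1}$ are mutually orthogonal projections, and the covariance of $a$ is a multiple of the identity. The values of the $w^{(j)}$ on a fixed edge are therefore uncorrelated for different $j$. Lemma A.6 gives

$$\mathbb E|w_{yy'}|^2\le C\sum_{j<J}2^{j(2-D)}\le Cg_d(\ell),\qquad\ell^2\,\mathbb E|a'(y)|^2\le\ell^{2-D}\le Cg_d(\ell).\tag{21}$$

Now use the exchange (16). Inside the ball of radius $N$, its corrections and errors involve at most $CN^D$ columns and $CN$ periods of $\beta$. On each of the $2d$ sectors of the sphere, the law of $\alpha$ induced by $O$ has bounded density. By Lemma A.5 and (21), the corrections and errors contribute at most $Cg_d(\ell)$ to $\mathcal A_N(O)+\ell^2\mathcal E_N(O)$. The term $\overline q$ is bounded by $L$ and contributes at most $CR$. This proves (5).

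For an exact family, take $\ell=N$. Write $a'=\operatorname{div}w'$ by taking partial sums along the first coordinate, outward from $y_1=0$. On columns with $|y|\le CN$,

$$\mathbb E|w'_{yy'}|^2\le CN^2N^{-D}\le Cg_d(N).$$

Replacing $w$ by $w+w'$ removes the residual and gives $\mathcal A_N(O)\le C(R+g_d(N))$. □

## A.7 ERROR FLOORS AND DIRECTED CALIBRATION

**Proof of Corollary 5.1.** Each edge contributes to (3) for an interval of offsets of length $2R+2$. Hence $\mathcal A_N(O)\le C_1B^2R$.

Choose $\ell$ so that $c\,g_d(\ell)/R=2C_1B^2R$, enlarging $C_1\ge1$ to ensure $\ell\ge2$. If $N\ge\ell$, then (4) gives

$$\mathcal E_N(O)\ge C_1B^2R/\ell^2.$$

For $d=2$, $\ell$ is a constant multiple of $B^2R^2$. For $d=3$, $\log\ell$ is such a multiple. This proves (6).

For the contact wave, the observed velocity determines $n$ and $s$. The profile is strictly decreasing on $(0,3L)$, so any vertex with density strictly between the two fixed end values determines $b$.

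If $m_i^b\ne0$, then $0<n\cdot x_i-b<4L$. Project $x_i$ onto the plane $n\cdot x=b+3L/2$. The ball of radius $L$ about this projection contains a vertex. That vertex lies inside the transition layer and within $4L$ of $x_i$. The direct predictor evaluates (1) if it sees a vertex of intermediate density, and returns zero otherwise. It is exact. □

**Proof of Proposition 5.2.** Let $i=i_0,i_1,\dots,i_r=i$ be the chosen cycle through $i$, with gain $G$. Put exchange $v_k$ on the edge $i_k\to i_{k+1}$, where

$$v_k=\frac{\gamma_{i_ki_{k-1}}}{\gamma_{i_ki_{k+1}}}\,v_{k-1},\qquad1\le k<r.$$

The weighted sum in (7) then vanishes at every vertex other than $i$. At $i$ it equals $\gamma_{i_0i_1}(1-G)v_0$. Choose $v_0$ to make this equal to $-V_im_i^b$. Since $r\le L$ and $|m_i^b|\le1$, every $|v_k|$ is at most $C/\varepsilon$.

Sum these exchanges over all vertices $i$. Each edge receives contributions only from the boundedly many vertices within distance $L^2$. The total is therefore bounded by $C/\varepsilon$, vanishes at distance greater than $C$ from the front, and makes (7) exact. □
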